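# The Power of Directional Tests in Log-concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional tests reduce to $F$-tests in a few classical models. Elsewhere it has been suspected that they have regions of low power. We find their power function for $n$ independent observations from a $p$-parameter exponential family with log-concave density, when $n\to\infty$ and $(\log p)^2=o(n)$. For any linear hypothesis on the canonical parameter, the exact directional test with rays drawn from the conditional null mean has asymptotically the conditional power of a $\chi^2$ test, with the conditional Jeffreys divergence as noncentrality. This holds uniformly over the parameter space, with no further restriction on the number of nuisance parameters. If the hypothesis is also linear in the mean parameter, the rays are the usual ones and the test is asymptotically minimax. In one example its power tends to one while that of the exactly calibrated likelihood ratio test tends to zero. In another, drawing the rays from the fitted mean does create a region of low power.

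**Keywords:** directional tests; exponential family; Jeffreys divergence; log-concavity; minimax power

## 1 Introduction

### 1.1 Models and testing

Let $y_1,\dots,y_n$ be independent vectors in $\mathbb R^p$ with Lebesgue density
$$f(y;\varphi)=\exp\{\varphi^Ty-\kappa(\varphi)\}h(y),\qquad h\text{ log-concave},\tag{1}$$
where $\varphi$ ranges over the natural parameter space. Write $\varphi=(\psi,\lambda)$, with $\psi$ of dimension $d\ge1$, and partition $u=\sum_i y_i$ as $(u_1,u_2)$. We test $H:\psi=0$ at a fixed level $\alpha\in(0,1)$. Every affine hypothesis on $\varphi$ can be put in this form.

Only the distribution of $u$ matters. The setting therefore includes any exponential family whose sufficient statistic is distributed as a sum of $n$ independent, identically distributed log-concave vectors. Gamma, Wishart and normal linear models are of this kind (§3.1).

Our benchmark is the test for a normal mean with known covariance. Its power at noncentrality $J$ is
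$$G_d(J)=P\{\chi^2_d(J)>\chi^2_{d,\alpha}\}.$$
This is also the limiting power of the $F$-test when the residual degrees of freedom are large compared with $d$. In the normal model $J$ equals the Jeffreys divergence between the null and true distributions, that is, the sum of the two Kullback–Leibler divergences.

### 1.2 Directional testing

The conditional density $f_\psi(u_1\mid u_2)$ is free of $\lambda$. Given a centre $m=m(u_2)$, the exact directional $p$-value is
$$p_{\rm dir}=\frac{\int_1^\infty t^{d-1}f_0\{m+t(u_1-m)\mid u_2\}\,dt}{\int_0^\infty t^{d-1}f_0\{m+t(u_1-m)\mid u_2\}\,dt}.\tag{2}$$
It is uniformly distributed under $H$ for every choice of $m$. The construction goes back to Fraser and Massam (1985) and Skovgaard (1988). Davison et al. (2014) take $m$ to be the fitted mean $\hat m$, the expectation of $u_1$ at the constrained maximum likelihood estimate, and replace $f_0$ by a saddlepoint approximation. We also use the conditional mean $m_0=E_0(u_1\mid u_2)$.

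McCormack et al. (2018) identified the directional test with an $F$-test in four classical problems. Huang et al. (2022, 2024) and Di Caterina et al. (2025) proved that the saddlepoint version equals (2) in several high-dimensional Gaussian models.

Much less is known about power. In fixed dimension, local power follows from first-order equivalence with the likelihood ratio test. In high dimensions, Huang et al. (2022) studied power by simulation. McCormack et al. close with a concern raised by Jensen (see Jensen, 2021): a test that uses only the observed direction might be weak in parts of the parameter space. Their identities dispose of this concern only in the models where they hold.

We address the question throughout the class (1), when $n\to\infty$ and $(\log p)^2=o(n)$. With centre $m_0$, the conditional power is asymptotically $G_d$ evaluated at a Jeffreys divergence, whatever the direction of the alternative. For comparison, the classical theory of the likelihood ratio statistic in growing dimension assumes $p^{3/2}=o(n)$ (Portnoy, 1988). In our range $u$ need not be close to normal, and the directional and likelihood ratio tests can behave in opposite ways. Section 2 states the results and Section 3 gives examples. The general proofs are in the Supporting Information.

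## 2 The power function

### 2.1 General linear hypotheses

Call a random vector isotropic if it has mean zero and identity covariance. Let $K\ge1$ be such that the Poincaré inequality
$$\operatorname{var}g(X)\le K\,E|\nabla g(X)|^2$$
holds for all isotropic log-concave $X$ in dimension at most $p$. Limits are taken along sequences with
$$n\to\infty,\qquad K\log^2(np)=o(n).\tag{3}$$
By Bizeul, Klartag and Lehec (2026, Theorem 1.1), $K$ can be taken to be a universal constant. Then (3) says that $n\to\infty$ and $(\log p)^2=o(n)$. The earlier bound $K\le C\log(2p)$ of Klartag (2023) already gives all our results when $(\log p)^3=o(n)$.

Define the conditional power and the conditional Jeffreys divergence by
$$\beta=P_\psi(p_{\rm dir}\le\alpha\mid u_2),\qquad J=\psi^T\{E_\psi(u_1\mid u_2)-m_0\}.$$
Put $\Sigma=\operatorname{cov}_\varphi(u)$ and $\Omega=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. Let $\Phi$ be the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

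**Theorem 1.** *Take any sequence of models (1), hypotheses and true values $\varphi$ for which (3) holds.*

*(a) If the centre is $m_0$, then $\beta-G_d(J)\to0$ in probability.*

*(b) Let the centre be $m_0+b$, where $b=b(u_2)$. If $d\to\infty$, $J=O_P(\sqrt d)$ and $b^T\Omega^{-1}b=o_P(d)$, then*
$$\beta-\Phi\Big(\frac{J-\psi^Tb}{\sqrt{2d}}-z_\alpha\Big)\to0\quad\text{in probability}.$$

Since the sequence is arbitrary, (a) is uniform over models and parameter values. It covers bounded and growing $d$, sparse and dense alternatives, and values of $\varphi$ that approach the boundary of the parameter space.

An integration by parts explains why this divergence appears. The logarithmic slope at $t=1$ of the integrand in (2) is $d-1+(u_1-m_0)^T\nabla\log f_0(u_1\mid u_2)$. Its conditional expectation is exactly $-1-J$. The work lies in showing that the distribution along the ray is nearly normal, with a variance that does not depend on the model.

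### 2.2 Flat hypotheses

Call $H$ *flat* if $E_{(0,\lambda)}u_1$ is an affine function of $E_{(0,\lambda)}u_2$. Simple hypotheses are flat. For a flat hypothesis, completeness of $u_2$ shows that $m_0$ is the same affine function of $u_2$. Hence $m_0=\hat m$, and Theorem 1(a) applies with the usual centre.

Let $\varphi_*$ be the null parameter value that gives $u_2$ the same mean as $\varphi$ does. The Jeffreys divergence between these two distributions is
$$\bar J(\varphi)=(\varphi-\varphi_*)^T(E_\varphi u-E_{\varphi_*}u).$$

**Theorem 2.** *In model (1), let $H$ be flat, take the centre $\hat m$, and assume (3).*

*(a) We have $\sup_\varphi\big|P_\varphi(p_{\rm dir}\le\alpha)-G_d\{\bar J(\varphi)\}\big|\to0$.*

*(b) For every sequence $j>0$ and every sequence of tests $\phi$ of level $\alpha$,*
$$\inf_{\bar J(\varphi)\ge j}E_\varphi\phi\le G_d(j)+o(1).$$

*The directional test is therefore asymptotically minimax against $\{\bar J\ge j\}$, simultaneously for all sequences $j$.*

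## 3 Examples

### 3.1 Gamma and normal models

Independent gamma variables with known shapes $\nu_i$ fit (1) with $n=\lfloor\min_i\nu_i\rfloor$, because a gamma density with shape $\nu_i/n\ge1$ is log-concave. Any hypothesis that fixes the ratios of the rates is flat.

Next take a $k$-variate normal linear model with $r$ regressors and $N$ observations. After orthonormalizing the design, the cumulant function is
$$\tfrac12\operatorname{tr}(\Xi\Gamma^{-1}\Xi^T)-\tfrac N2\log|\Gamma|,$$
where $\Gamma$ is the concentration matrix and $\Xi$ is $r\times k$. Dividing by $n$ gives the cumulant function of the carrier density
$$(Z,M)\mapsto|M-nZ^TZ|^{(N/n-r-k-1)/2},\qquad M-nZ^TZ\succ0.$$
This is log-concave for $n=\lfloor N/(r+k+1)\rfloor$. Thus (3) holds whenever $(r+k)\log^2N=o(N)$.

The regression and Hotelling hypotheses of McCormack et al. are flat. So are the homoscedastic MANOVA hypothesis, and sphericity and block independence for a Wishart matrix. In this range of dimensions, Theorem 2 gives the limiting power of these directional tests against every alternative.

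### 3.2 Comparison with the likelihood ratio test

Let $p=d$, and let the coordinates of $y_i$ be independent, with densities proportional to $e^{\theta_ly}$ on $[-1,1]$, $l=1,\dots,d$.

**Proposition 1.** *Assume (3) and $d/n^6\to\infty$. There are $\theta,\theta'$, depending on $n$, with the following property. For the hypothesis that every $\theta_l$ equals $\theta$, the likelihood ratio test with its exact critical value has power tending to zero when every $\theta_l$ equals $\theta'$. The power of the directional test there tends to one.*

*Proof.* Let $w_\theta$ be the likelihood ratio statistic for one coordinate. Chernoff's bound gives $P_\theta(w_\theta>x)\le2e^{-x/2}$. For fixed $\theta$, the usual expansion (Lawley, 1956) is
$$E_\theta w_\theta=1+B(\theta)/n+o(1/n),\qquad B=(5\gamma_3^2-3\gamma_4)/12,$$
where $\gamma_3,\gamma_4$ are the standardized cumulants. Here $B(0)=3/10$, and $B(\theta)\to1/6$ as $\theta\to\infty$.

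Fix $T>0$ with $B(T)<B(0)$, and divide $[0,T]$ into $Mn^2$ equal steps. For large $n$, some step $(\theta,\theta')$ satisfies
$$E_{\theta'}w_{\theta'}-E_\theta w_\theta\le-\frac{B(0)-B(T)}{2Mn^3}.$$
The difference $w_\theta-w_{\theta'}$ is twice the log-likelihood ratio of $\theta'$ to $\theta$. Under $\theta'$ it has bounded variance and mean at most $n(\theta'-\theta)^2=T^2/(M^2n^3)$.

Choose $M$ large and fixed. The full statistic, a sum of $d$ copies of $w_\theta$, then has a mean that is smaller under the alternative by at least a constant times $d/n^3$. Its standard deviation is $O(\sqrt d)$ under both distributions, so the power tends to zero. On the other hand $\bar J\asymp d/n^3\gg\sqrt d$, and Theorem 2(a) applies. ∎

Since the critical value is exact, a Bartlett correction cannot repair this failure.

### 3.3 Comparison of normal variances

Consider testing equality of variances in $2k$ normal groups with unknown means. Let $k$ groups have size $n_i=N$ and the others size $n_i=2N$. Write $w_i$ for the within-group sums of squares and $W=\sum w_i$.

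The test of Davison et al. (2014, §5.1) is (2) in the gamma model for the $w_i$, with centre $n_iW/\sum n_l$. In that model the hypothesis is flat, but the conditional mean is $(n_i-1)W/\sum(n_l-1)$.

Let the variance be $1+\epsilon$ in the small groups and $1$ in the large groups, with $\epsilon=1/(4N)$. Suppose $N\to\infty$ and $\sqrt k/N\to\ell\in(0,\infty)$. The offset $b_i$ tends to $1/3$ in the small groups and to $-1/3$ in the large ones. Hence $b^T\Omega^{-1}b=\sum b_i^2/\operatorname{var}w_i=O_P(k/N)$. Direct calculation, with (S5) below, gives in probability
$$J\sim\bar J\sim\frac{kN\epsilon^2}{3}=\frac{k}{48N},\qquad\psi^Tb\sim\frac{k\epsilon}{6}=\frac{k}{24N}.$$

By Theorem 1, the limiting power is $\Phi(-\ell/96-z_\alpha)<\alpha$ with the fitted centre, and $\Phi(\ell/96-z_\alpha)$ with the conditional mean. If $\ell$ grows sufficiently slowly, these powers tend to zero and one respectively. Replacing $n_i$ by $n_i-1$ in the centre removes the defect and keeps the level exact.

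## 4 Discussion

Under (1) and (3), conditioning on the direction asymptotically creates no weak regions, when alternatives are measured by Jeffreys divergence and rays start from the conditional null mean. A displaced centre can create them, and Theorem 1(b) measures the effect.

Some replication is necessary. In §3.2 take $n=1$ and null value $0$, so that $p_{\rm dir}=1-\max_l|y_{1l}|^d$. When every $\theta_l=\theta$, the power is at most $1-(1-\alpha)^{\theta\coth\theta}$. For $\theta=d^{-1/8}$ this bound tends to $\alpha$, although $\bar J\gg\sqrt d$. We do not claim that (3) is the weakest possible condition.

The results concern the exact $p$-value (2). They apply to the saddlepoint version when the two agree, as they do in §§3.1 and 3.3. Discrete models and nonlinear hypotheses are not covered.

## References

Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). *Probab. Theory Related Fields* 129, 381–390.

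Ball, K. and Nguyen, V. H. (2012). Entropy jumps for isotropic log-concave random vectors and spectral gap. arXiv:1206.5098.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bobkov, S., Chistyakov, G. and Götze, F. (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159; arXiv:1204.6650.

Bobkov, S. and Madiman, M. (2011). *Ann. Probab.* 39, 1528–1543.

Carbery, A. and Wright, J. (2001). *Math. Res. Lett.* 8, 233–248.

Courtade, T., Fathi, M. and Pananjady, A. (2019). *Ann. Inst. H. Poincaré Probab. Statist.* 55, 777–790.

Cule, M. and Samworth, R. (2010). *Electron. J. Statist.* 4, 254–270.

Davison, A. C., Fraser, D. A. S., Reid, N. and Sartori, N. (2014). *J. Amer. Statist. Assoc.* 109, 302–314.

Deng, C., Wang, L. and Xu, L. (2026). Quantitative bounds for high dimensional entropic CLT. arXiv:2604.05861.

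Di Caterina, C., Reid, N. and Sartori, N. (2025). Directional tests in Gaussian graphical models. *Statist. Sinica* 35.

Fraser, D. A. S. and Massam, H. (1985). *Statist. Hefte* 26, 1–17.

Huang, C., Di Caterina, C. and Sartori, N. (2022). *Electron. J. Statist.* 16, 6489–6511.

Huang, C., Di Caterina, C. and Sartori, N. (2024). Directional testing for one-way MANOVA in divergent dimensions. arXiv:2403.07679.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jensen, J. L. (2021). On the use of saddlepoint approximations in high dimensional inference. *Sankhyā A* 83.

Johnson, O. and Barron, A. (2004). *Probab. Theory Related Fields* 129, 391–409.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Lawley, D. N. (1956). *Biometrika* 43, 295–303.

McCormack, A., Reid, N., Sartori, N. and Theivendran, S.-A. (2018). A new look at $F$-tests. arXiv:1808.03946.

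Portnoy, S. (1988). *Ann. Statist.* 16, 356–366.

Skovgaard, I. M. (1988). *J. Roy. Statist. Soc. B* 50, 269–280.

Tropp, J. A. (2012). *Found. Comput. Math.* 12, 389–434.

# Supporting Information

## S.1 Introduction

Section S.2 bounds the score of a sum of log-concave vectors. Section S.3 uses these bounds to prove Theorem 1, and Section S.4 proves Theorem 2.

The letter $C$ denotes universal constants. The *score* of a vector $S$ with density $f$ is $\rho=-\nabla\log f(S)$. It is the function of $S$ for which $E\nabla g(S)=E\{g(S)\rho\}$ for all smooth, compactly supported $g$. Its second moment matrix is the information matrix of $S$. We use the following known facts.

**(F1)** Log-concavity is preserved by affine maps, conditioning, convolution and exponential tilting. A log-concave measure satisfies $\mu\{(1-t)A+tB\}\ge\mu(A)^{1-t}\mu(B)^t$. A log-concave variable falls on each side of its mean with probability at least $1/e$. For polynomials of degree at most two in a log-concave vector, the $L^1$ and $L^4$ norms agree up to a universal factor (Carbery and Wright, 2001).

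**(F2)** If log-concave densities $f_k$ in a fixed dimension converge weakly to a normal density $f$, then $\sup_se^{A|s|}|f_k(s)-f(s)|\to0$ for every $A$ (Cule and Samworth, 2010, Proposition 2).

**(F3)** The Poincaré inequality implies $E\exp\{|g-Eg|/(C\sqrt K)\}\le C$ for every 1-Lipschitz $g$.

**(F4)** For any laws $P$ and $Q$, $E_Qg\le{\rm KL}(Q\|P)+\log E_Pe^g$. In particular,
$$Q(A)\le\{{\rm KL}(Q\|P)+\log2\}/\log\{1/P(A)\}.$$

**(F5)** Let $S\in\mathbb R^d$ have law $P$, score $\rho$ and entropy $\mathsf H$. The logarithmic Sobolev and Stam inequalities state that
$${\rm KL}\{P\|N(0,I)\}\le\tfrac12E|\rho-S|^2,\qquad \mathsf H\ge\tfrac d2\log(2\pi ed/E|\rho|^2).$$
If $f$ is log-concave and $0\le s\le2$, then $P\{\log f(S)>-\mathsf H+sd\}\le3e^{-s^2d/16}$ (Bobkov and Madiman, 2011, Theorem 1.2).

## S.2 The score of a sum

Let $X_1,\dots,X_n$ be independent copies of an isotropic log-concave $X\in\mathbb R^p$. Put $S=n^{-1/2}\sum X_i=(S_1,S_2)$, with $S_1\in\mathbb R^d$.

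### S.2.1 Bounding the information matrix

Convergence of Fisher information under a Poincaré inequality was established by Johnson and Barron (2004) and Artstein et al. (2004); for several dimensions see Ball and Nguyen (2012) and Deng et al. (2026). We need a matrix bound that does not assume finite information for $X$.

**Lemma 1.** *For a suitable $C$, put $\varepsilon=CK\log(2np)/n$. If $\varepsilon\le1$, then $S$ has a score with $E\rho\rho^T\preceq(1+\varepsilon)I$. Equivalently, $E(\rho-S)(\rho-S)^T\preceq\varepsilon I$.*

*Proof.* The two forms are equivalent because $E\rho S^T=I$. The claim says that $\{Ev^T\nabla g(S)\}^2\le(1+\varepsilon)Eg(S)^2$ for unit vectors $v$, and this passes to weak limits. After adding a small normal vector and rescaling, we may therefore assume that $X$ has a smooth density $e^{-V}$ with finite information. Let $i_k$ be the largest eigenvalue of the information matrix of $T_k=X_1+\dots+X_k$.

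We first show that $i_3\le Cp^2$. If $X'$ is an independent copy of $X$, convexity gives
$$\nabla V(X)^TX'\le\{X^T\nabla V(X)-V(X)+V(0)\}+\{V(X')-\inf V\}.$$
Both brackets are nonnegative. The first has mean at most $p$, by Jensen's inequality and $EX^T\nabla V(X)=p$. So does the second, since $V(X)-V(z)\le\nabla V(X)^T(X-z)$ for every $z$. Taking positive parts and using (F1) gives $E|\nabla V(X)|\le Cp$.

Three densities on the line with total variations $t_1,t_2,t_3$ have a convolution with information at most $(t_1t_2+t_1t_3+t_2t_3)/2$ (Bobkov et al., 2014, Proposition 4.1 of the arXiv version). Apply this to $v^TX_1,v^TX_2,v^TX_3$, conditionally on the projections of the $X_i$ orthogonal to $v$. Each $t_i$ has mean $E|v^T\nabla V(X)|$. By convexity of information, averaging gives $i_3\le Cp^2$.

Next we use a Stein kernel, constructed as in Courtade et al. (2019). The Poincaré inequality and the Riesz theorem give a vector field $\tau$ with $E|\tau(X)|^2\le K$ and
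$$E\{v^TX\,g(X)\}=E\{\tau(X)^T\nabla g(X)\}$$
for smooth Lipschitz $g$. Linear $g$ gives $E\tau(X)=v$. Let $X$ be independent of $T_k$, whose score is $\rho_k$. For every real $a$,
$$Ev^T\nabla g(T_k+X)=E\big(g(T_k+X)\,[a\,v^TX+\{v-a\tau(X)\}^T\rho_k]\big).$$
The two terms in square brackets are uncorrelated, so $i_{k+1}\le a^2+(1-2a+Ka^2)i_k$.

Take $a=i_k/(1+Ki_k)$ and write $x_k=1/i_k$. Then $x_{k+1}\ge x_k\{1+1/(x_k+K)\}$. Each step therefore increases $x_k+(K+1)\log x_k$ by at least
$$\frac{x_k}{x_k+K}+\frac{K+1}{x_k+K+1}\ge1.$$
We have $x_3\ge1/(Cp^2)$, and $x_n\le n$ by the Cramér–Rao inequality. Hence $x_n\ge n-CK\log(2np)$. The information matrix of $S$ is at most $(n/x_n)I$, which proves the lemma. ∎

### S.2.2 Radial and conditional bounds

Let $\rho_1$ denote the first $d$ coordinates of the score of $S$. It is also the score of $S_1$ given $S_2$.

**Lemma 2.** *Under (3):*

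*(i) $E(|S_1|^2-d)^2=O(d)$ and $E\{S_1^T(\rho_1-S_1)\}^2=o(d)$;*

*(ii) $E\sup_{|v|=1}E(|v^T\rho_1|\mid S_2)=O(1)$;*

*(iii) for each fixed $\gamma>0$, eventually $E\exp[\gamma\{(|S_1|^2+d)^{1/2}-\sqrt{2d}\}]\le e^{C\gamma^2}$.*

*Proof.* Let $Y_i$ consist of the first $d$ coordinates of $X_i$.

(i) Put
$$W=\frac1{n-1}\sum_{i\ne l}Y_i^TY_l,\qquad W'=\frac1n\sum_i(|Y_i|^2-d).$$
Then $|S_1|^2-d=(1-1/n)W+W'$, with $EW^2=2dn/(n-1)$ and $EW'^2\le4Kd/n$. This proves the first claim.

Split $S=S'+S''$, where $S'$ contains the first $\lfloor n/2\rfloor=qn$ terms. By Lemma 1, the score of $S''$ is $\rho''=S''/(1-q)+e$, with $Eee^T\preceq C\varepsilon I$. Exchangeability gives $E(S'\mid S)=qS$. Integrating by parts first in $S$ and then in $S''$,
$$E\{g(S)(S_1^T\rho_1-d)\}=q^{-1}E\{S_1'^T\nabla_1g(S)\}=q^{-1}E\{g(S)S_1'^T\rho_1''\}.$$
Exchangeability also gives $E(S_1'^TS_1''\mid S)=q(1-q)E(W\mid S)$. Therefore
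$$S_1^T(\rho_1-S_1)=E\big(q^{-1}S_1'^Te_1+W/n-W'\mid S\big).$$
As $S'$ and $e$ are independent, the second moment is at most $C\varepsilon d$.

(ii) Form $k=\lceil48\log(2d)\rceil$ disjoint blocks, each of $r=\lfloor n/k\rfloor$ observations. Let $Z^l$ be the normalized block sums, with scores $\rho^l$. By (3) and Lemma 1, their information matrices are eventually at most $2I$. Put
$$I_l=E(\rho^l_1\rho_1^{lT}\mid Z^l_2),\qquad A_l=(I+I_l)^{-1},\qquad A=\sum_lA_l.$$
Let $\mathcal G$ be generated by all the $Z^l_2$ and the unused observations, so that $S_2$ is $\mathcal G$-measurable. Given $\mathcal G$, the $Z^l_1$ are independent with scores $\rho^l_1$. Integration by parts shows that $\rho_1=E(\xi\mid S)$, where
$$\xi=(n/r)^{1/2}A^{-1}\sum_lA_l\rho^l_1.$$
Since $A_lI_lA_l\preceq A_l$, we have $E(\xi\xi^T\mid\mathcal G)\preceq2kA^{-1}$. It is thus enough to bound $E(k\|A^{-1}\|)^{1/2}$.

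The $A_l$ are independent and $0\preceq A_l\preceq I$. Convexity of matrix inversion gives $EA_l\succeq I/3$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) then yields
$$P\{\lambda_{\min}(A)\le k/6\}\le de^{-k/24}\le1/d.$$
Outside this event $k\|A^{-1}\|\le6$. In all cases $k\|A^{-1}\|\le k^{-1}\sum_l\operatorname{tr}(I+I_l)$, which has mean at most $3d$. The Cauchy–Schwarz inequality gives $E(k\|A^{-1}\|)^{1/2}\le\sqrt6+\sqrt3$.

(iii) Define $F_l>0$ by
$$F_l^2=\Big|n^{-1/2}\sum_{i\le l}Y_i\Big|^2+d+d(n-l)/n.$$
Then $F_l^2$ is a martingale, $F_0^2=2d$ and $F_n^2=|S_1|^2+d$.

Condition on the past and put $\xi=F_l-F_{l-1}$. Jensen's inequality gives $E\xi\le0$, and $\xi$ is $n^{-1/2}$-Lipschitz in $Y_l$. Also $|\xi|\le|\zeta|$, where $\zeta=(F_l^2-F_{l-1}^2)/F_{l-1}$ is quadratic in $Y_l$, with $E\zeta^2\le8/n+8K/n^2\le C/n$. Once $\gamma^2K/n$ is small, (F1) and (F3) give
$$Ee^{\gamma\xi}\le1+\tfrac12\gamma^2(E\zeta^4)^{1/2}\big(Ee^{2\gamma|\xi-E\xi|}\big)^{1/2}\le1+C\gamma^2/n.$$
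Multiplying over $l$ completes the proof. ∎

## S.3 Proof of Theorem 1

### S.3.1 Reduction to a conditional law

Standardize under the true value $\varphi$ by
$$S_2=\Sigma_{22}^{-1/2}(u_2-Eu_2),\qquad S_1=\Omega^{-1/2}\{u_1-Eu_1-\Sigma_{12}\Sigma_{22}^{-1}(u_2-Eu_2)\}.$$
This vector has the form studied in §S.2. For fixed $u_2$ the map is affine in $u_1$, so it does not change (2). Write $\Delta=\Omega^{1/2}\psi=|\Delta|v$, where $v$ is a nonrandom unit vector.

For the rest of §S.3, $P$ is the true conditional law of $S_1$ given $u_2$. We write $S$ for a vector with this law, $f$ for its density and $\rho$ for its score. The density is continuous and log-concave. The null conditional law $Q$ has $dQ/dP\propto e^{-\Delta^Ts}$. If $c_0$ is the mean of $Q$, then
$$J=\Delta^T(ES-c_0)\ge{\rm KL}(Q\|P).$$
Let $c$ be the standardized centre. In part (a), $c=c_0$. In part (b), $c=c_0+\Omega^{-1/2}b$.

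By Lemmas 1 and 2 and Markov's inequality, the following hold uniformly on sets of $u_2$ whose probability is as close to one as we wish:

- **(A1)** $E|\rho-S|^2=o(d)$ and $E\{v^T(\rho-S)\}^2\to0$.
- **(A2)** $E\big||S|^2-d\big|=O(\sqrt d)$ and $E|S^T(\rho-S)|=o(\sqrt d)$.
- **(A3)** $\sup_{|w|=1}E|w^T\rho|=O(1)$.
- **(A4)** $\limsup E\exp[\gamma\{(|S|^2+d)^{1/2}-\sqrt{2d}\}]<\infty$ for each $\gamma=1,2,\dots$.

For (A4), allow an exceptional probability proportional to $2^{-\gamma}$ for each $\gamma$. In part (b) we may also require $J=O(\sqrt d)$ and $|c-c_0|=o(\sqrt d)$ on these sets.

It suffices to prove the assertions along any deterministic sequence of values of $u_2$ from these sets. Passing to a subsequence, assume that $d$, $|\Delta|$ and $J/\sqrt d$ have limits, possibly infinite.

### S.3.2 Bounding the tilt and the centre

The score of $v^TS$ is $E(v^T\rho\mid v^TS)$. By (A1) and (F5), $v^TS$ converges to $N(0,1)$. By (F2) its variance tends to one, and its mean after tilting by $e^{-tv^TS}$ tends to $-t$, uniformly for bounded $t$. The tilted mean is monotone in $t$. Consequently
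$$J-|\Delta|^2\to0\ \text{ if }|\Delta|\text{ is bounded},\qquad J/|\Delta|\to\infty\ \text{ if }|\Delta|\to\infty.\tag{S1}$$
In particular, $\Lambda=\Delta^T(S-c)$ has standard deviation $O(1)+o(J)$.

We next show that
$$|c_0|=o(J)\ \text{ if }J/\sqrt d\to\infty,\qquad|c_0|=o(\sqrt d)\ \text{ if }d\to\infty\text{ and }J=O(\sqrt d).\tag{S2}$$
By (F4) and (A4), $|c_0|\le E_Q|S|\le\sqrt{2d}+J/\gamma+O(1)$ for each fixed $\gamma$. This gives the first claim.

For the second, fix $\eta\in(0,1)$. By (A4), $P\{|S|>(1+\eta)\sqrt d\}$ is eventually smaller than $e^{-L\sqrt d}$, for every $L$. By (A1) and (A2), $E|\rho|^2\sim d$, so (F5) gives $\mathsf H\ge\frac d2\log(2\pi e)-o(d)$. A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. Using (F5) with $s=\eta/2$,
$$P\{|S-c_0|\le(1-\eta)\sqrt d\}\le3e^{-\eta^2d/64}+(1-\eta)^de^{\eta d/2+o(d)},$$
which is exponentially small in $d$.

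By (F4), both events have $Q$-probability tending to zero. By (F1), $Q\{c_0^T(S-c_0)\ge0\}\ge1/e$. Some point $s$ therefore lies in this half-space and outside both events. For that point,
$$|c_0|^2\le|s|^2-|s-c_0|^2\le4\eta d.$$
This proves (S2).

### S.3.3 Changing to polar coordinates

Write $S=c+RU$, with $R>0$ and $|U|=1$. Given $U$, the density of $R$ under $P$ is $\nu(r)\propto r^{d-1}f(c+rU)$, which is log-concave. With $a=\Delta^TU$, we have $\Lambda=aR$ and
$$p_{\rm dir}=\int_R^\infty e^{-ar}\nu(r)\,dr\Big/\int_0^\infty e^{-ar}\nu(r)\,dr.$$
The function $r\nu(r)$ is absolutely continuous and vanishes at $0$ and $\infty$. Its derivative is $-D\nu(r)$, where, at $S=c+rU$,
$$D=(S-c)^T\rho-d=|S|^2-d+\zeta,\qquad\zeta=S^T(\rho-S)-c^T\rho.$$
By (A2) and (A3),
$$E|\zeta|=o(\sqrt d)+O(|c|).\tag{S3}$$

### S.3.4 Calculating the power

*Case 1: $d\to\infty$ and $J=O(\sqrt d)$.* This case includes part (b). By (S2) and (S3), both $|c|$ and $E|\zeta|$ are $o(\sqrt d)$.

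The equation $|c+rU|^2=d$ has roots $r_\pm=\pm\sqrt d\{1+o(1)\}$, uniformly in $U$. Put $Z=R-r_+$. Then $|S|^2-d=Z(R-r_-)$, so $E|Z|=O(1)$ by (A2). For smooth, compactly supported $g$, integration by parts along the ray gives
$$E\{Rg'(Z)-(R-r_-)Zg(Z)\mid U\}=E\{\zeta g(Z)\mid U\}.\tag{S4}$$

On sets of $U$ with probability arbitrarily close to one, $E(|Z|\mid U)=O(1)$ and $E(|\zeta|\mid U)=o(\sqrt d)$. Along any sequence from these sets, the conditional laws of $Z$ are tight. Dividing (S4) by $\sqrt d$ shows that every limit satisfies $E\{g'(Z)-2Zg(Z)\}=0$. The limit is therefore $N(0,1/2)$.

By (F2), the law tilted by $e^{-aZ}$ is asymptotically $N(-a/2,1/2)$, uniformly for bounded $a$. The rejection probability given $U$ is thus
$$\Phi(a/\sqrt2-z_\alpha)+o(1).$$
For fixed $\nu$ the rejection probability increases with $a$. The approximation therefore holds uniformly over all $a$ for which the tilted law exists.

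Finally, $a=\Lambda/R$, where $R/\sqrt d\to1$ in probability and $\Lambda=E\Lambda+o_P(\sqrt d)$. Hence
$$\beta=\Phi(E\Lambda/\sqrt{2d}-z_\alpha)+o(1).$$
As $E\Lambda=J-\psi^Tb$, this proves (b). With $b=0$, the normal approximation to $\chi^2_d(J)$ gives (a) in this case.

*Case 2: $J/\sqrt d\to\infty$ and $c=c_0$.* Now $\Lambda/J\to1$ in probability, and $E|D|=o(J)$ by (A2), (S2) and (S3). Put $\delta=\{J(1+E|D|)\}^{-1/2}$. Then $\delta\to0$, $\delta J\to\infty$ and $\delta E|D|\to0$.

Let $F$ be the distribution function of $\nu$. Since $\sup_rr\nu(r)\le E(|D|\mid U)$,
$$F(Re^{-\delta})\ge F(R)-\delta E(|D|\mid U)=F(R)-o_P(1),$$
and $F(R)$ is uniformly distributed. When $\Lambda>0$,
$$p_{\rm dir}\le\exp\{-\Lambda(1-e^{-\delta})\}/F(Re^{-\delta}).$$
Thus $p_{\rm dir}\to0$ in probability. Both $\beta$ and $G_d(J)$ tend to one.

*Case 3: $d$ is constant, $J$ is bounded and $c=c_0$.* By (S1) we may assume that $\Delta\to\Delta_*$ and $J\to|\Delta_*|^2$. By (A1) and (F5), $P$ converges to $N(0,I)$ in total variation. By (F2), $c_0\to-\Delta_*$.

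For each $s\ne-\Delta_*$, (F2) justifies dominated convergence in both integrals of (2). The limiting integrand is proportional to $t^{d-1}\exp(-t^2|s+\Delta_*|^2/2)$. The $p$-value at $s$ therefore tends to $P(\chi^2_d>|s+\Delta_*|^2)$, and $\beta\to G_d(|\Delta_*|^2)$.

The three cases cover all subsequences. ∎

## S.4 Proof of Theorem 2

Write one observation as $(y^{(1)},y^{(2)})$. Subtracting an affine function of $y^{(2)}$ from $y^{(1)}$ changes only the nuisance parameter. By flatness and completeness we may therefore assume that $E_0(y^{(1)}\mid y^{(2)})=0$. Then $m_0=\hat m=0$ and
$$\bar J=\psi^TE_\varphi u_1=E_\varphi J.$$

### S.4.1 Removing the conditioning

Let $\psi\ne0$. Jensen's inequality, applied conditionally on $y^{(2)}$, shows that $(0,\lambda)$ is in the parameter space whenever $(\psi,\lambda)$ is.

Let $\sigma(t)$ be the standard deviation of $\psi^Ty^{(1)}$ at $(t\psi,\lambda)$. The derivative of $\sigma^2$ is a third cumulant, whose modulus is at most $C\sigma^3$ by (F1). Hence $|(1/\sigma)'|\le C$, and
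$$\frac{\bar J}n=\int_0^1\sigma(t)^2\,dt\ge\frac{\sigma(1)^2}{1+C\sigma(1)}.$$
Since $J=E(\psi^Tu_1\mid u_2)$, it follows that
$$\operatorname{var}J\le n\sigma(1)^2\le C(\bar J+\bar J^2/n).\tag{S5}$$

If $\bar J\to\infty$, then $J/\bar J\to1$ in probability. This gives $G_d(J)-G_d(\bar J)\to0$: both terms tend to one when $\bar J/\sqrt d\to\infty$, and the normal approximation applies when $\bar J=O(\sqrt d)$.

If $\bar J$ is bounded, (S1) gives $J-|\Delta|^2\to0$ in probability, with $\Delta$ nonrandom. By (S5), $J$ is uniformly integrable. So $J-\bar J\to0$, and the same conclusion follows.

Taking expectations in Theorem 1(a) proves part (a).

### S.4.2 Bounding the power of any test

Fix a null value $(0,\lambda)$. Let $S$ be $u_1$ standardized at this value, with law $P$. In the subfamily with $\lambda$ fixed, $S$ is sufficient and has law $P_\Delta$ proportional to
$$\mu_\Delta(ds)=e^{\Delta^Ts}P(ds).$$
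Here $\bar J=\Delta^TE_\Delta S$. Section S.2, applied in dimension $d$, shows that $P$ satisfies (A1)–(A4). We again pass to subsequences. There is nothing to prove if $j/\sqrt d\to\infty$.

Suppose $d$ is constant and $j\to j_*<\infty$. By (F2), $P_\Delta\to N(\Delta,I)$ in total variation and $\bar J\to|\Delta|^2$, uniformly for bounded $\Delta$. In the normal model the $\chi^2$ test maximizes the average power over each sphere. Use the sphere $|\Delta|^2=j_*+\eta$ and let $\eta\downarrow0$.

It remains to treat $d\to\infty$ with $j/\sqrt d\to\ell_0<\infty$. We adapt the Gaussian mixture argument for normal means (Ingster and Suslina, 2003). Fix $\ell>\ell_0$ and put
$$t=\ell/\sqrt d,\qquad L(s)=\exp\{t(|s|^2-d)/2\},\qquad B_k=\{|s|\le2k\sqrt d\}.$$
Case 1 of §S.3.4, with $\Delta=c=0$, shows that $(|S|^2-d)/\sqrt{2d}$ converges under $P$ to a standard normal variable $\xi$. Thus $L$ converges in law to $e^{\ell\xi/\sqrt2}$. By (A4), $L1_{B_3}$ is bounded in $L^2(P)$. Hence
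$$M_k=E(L1_{B_k})\to e^{\ell^2/4}\qquad(k=1,3).$$

Let $\Pi$ be the probability law of $(\Delta,S)$ proportional to $1_{B_1}(s)\,e^{-|\Delta|^2/(2t)}\,\mu_\Delta(ds)\,d\Delta$. Under $\Pi$:

- $S$ has density $L1_{B_1}/M_1$ with respect to $P$;
- $\Delta$ given $S$ is $N(tS,tI)$;
- $S$ given $\Delta$ has law $\mu_\Delta$, restricted to $B_1$ and normalized.

We show that the restriction to $B_1$ is negligible. Put $\omega=\mu_\Delta(B_3\setminus B_1)/\mu_\Delta(B_1)$. Then $E_\Pi\,\omega=M_3/M_1-1\to0$. For $k\ge3$,
$$(1-2/k)B_1+(2/k)(B_{k+1}\setminus B_k)\subset B_3\setminus B_1,$$
so (F1) gives $\mu_\Delta(B_{k+1}\setminus B_k)\le\omega^{k/2}\mu_\Delta(B_1)$. When $\omega\le1/2$, summing shows that $\mu_\Delta$ is finite and that $P_\Delta(B_1^c)\le C\omega$.

Take as prior the $\Pi$-law of $\Delta$ given $\omega\le1/2$, and draw $S$ from $P_\Delta$. The resulting joint law is within $o(1)$ of $\Pi$ in total variation. By the Neyman–Pearson lemma applied to $L1_{B_1}/M_1$, every level $\alpha$ test has average power at most $\Phi(\ell/\sqrt2-z_\alpha)+o(1)$.

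Under $\Pi$, and hence under this joint law, $\Delta^TS/\sqrt d\to\ell$ in probability. Given $\Delta$, this variable is log-concave with mean $\bar J/\sqrt d$. By (F1), any interval with probability greater than $1-1/e$ contains the mean. Therefore $\bar J/\sqrt d\to\ell$ in prior probability, and the prior probability of $\{\bar J\ge j\}$ tends to one.

The infimum in part (b) is thus at most $\Phi(\ell/\sqrt2-z_\alpha)+o(1)$. Letting $\ell\downarrow\ell_0$ gives the limit of $G_d(j)$, as required. ∎
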